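# A midpoint proof of the quadratic stability test in formation control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theran, Zelazo and Sidman showed that, for a generically rigid graph and a regular target, a rational edge-driven formation controller is locally exponentially stable if its edge operator has a positive definite quadratic form on the feasible edge velocities at the target. We give a short, elementary proof. The edge error lies exactly in the column space of the rigidity matrix at the midpoint of the current and target configurations. This removes the manifold of feasible measurements, and all estimates of its secants, from the argument. The proof also covers Lipschitz controllers.

## 1. Introduction

In distance-based formation control, a team of agents tries to reach a given shape by correcting the distances along the edges of a graph. For the gradient controller and an infinitesimally rigid target, local convergence goes back to Krick et al. (2009), who used center manifold theory. Sun et al. (2016) proved exponential stability for a wider class of undirected controllers, first for minimally rigid targets and then for targets with redundant edges. Redundant edges cause difficulty because the edge errors are then bound by nonlinear relations.

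Theran et al. (2025) placed the gradient controller and its directed variant in a single family. Their main result, Theorem 1 there, derives local exponential stability from the positivity of one quadratic form on the tangent space to the manifold of feasible measurements. The edge error is a secant of this manifold and need not lie in that tangent space. Their proof therefore normalizes the error, splits it into tangent and normal parts, and controls the resulting terms with four estimates. Theran et al. (2026) shorten these estimates, add a lemma that keeps trajectories near the target, and extend the result to a Hurwitz condition. Theirs is the simplest direct proof we know, and it rests on the same splitting. One can also linearize transversally to the equilibria and invoke a general convergence theorem, such as that of Prüss et al. (2009), which moves the nonlinear estimates into the cited theorem. García de Marina (2026) treats related formation problems in this way.

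Here we show that the splitting is unnecessary. The edge error is *exactly* a feasible edge velocity at the midpoint of the current and target configurations. The key inequality then follows because positive definiteness is an open condition. The argument does not use the manifold structure of the measurements, Sard's theorem or the constant rank theorem, and it has no error terms to estimate.

The midpoint identity itself is classical. It underlies the averaging technique in rigidity theory, which turns two frameworks with equal edge lengths into a vector in the *kernel* of a rigidity matrix; see Izmestiev (2009) and Connelly and Whiteley (2010). Our contribution is to use what it says about the *image* to prove stability. The passage from the key inequality to convergence is the standard Grönwall and path length argument, also used by Theran et al. (2025, 2026).

After fixing the setting (Section 2), we state and prove the stability theorem (Theorem 1). A change of inner product recovers the sufficiency of the Hurwitz condition (Theorem 2). For the directed controller, again with a generically rigid graph and a regular target, the proof also turns a polynomial matrix inequality on a ball into an explicit set of convergent initial conditions (Theorem 3).

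*Notations:* The symbols $\operatorname{Im}A$, $\operatorname{Ker}A$ and $\operatorname{rk}A$ stand for the column space, kernel and rank of a matrix, and $A\succ0$ means that $A$ is symmetric positive definite. For a square matrix $A$, not necessarily symmetric, $q_A(x)=\langle x,Ax\rangle$. Except in the proof of Theorem 2, vectors carry the Euclidean norm. Matrices carry the induced norm.

## 2. The Formation Control Problem

This section recalls the setting of Theran et al. (2025).

### 2.1 Targets and rigidity

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph with $n$ vertices and at least one edge. A configuration is a vector $p=(p_1,\dots,p_n)\in\mathbb R^{dn}$. The *distance map* $F$ and the *rigidity matrix* $R(p)$ are given by

$$
F(p)_{ij}=\|p_i-p_j\|^2,\qquad (R(p)u)_{ij}=\langle p_i-p_j,\,u_i-u_j\rangle,\qquad ij\in\mathcal E,
$$

so that $\mathrm dF_p=2R(p)$. Two configurations are *congruent* if all their pairwise distances agree. We fix a target $p^*$ and put

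$$
m^*=F(p^*),\qquad e(p)=m^*-F(p),\qquad T=\operatorname{Im}R(p^*),\qquad r=\dim T.
$$

**Assumption 1.** $\mathcal G$ is generically $d$-rigid, and $p^*$ is a regular point of $F$.

The proof of Theorem 1 uses this assumption through two facts.

- **(A1)** $\operatorname{rk}R(p)\le r$ for every configuration $p$.
- **(A2)** Every $q$ sufficiently close to $p^*$ with $F(q)=m^*$ is congruent to $p^*$.

Fact (A1) holds because $\mathrm dF$ has maximal rank at a regular point. Fact (A2) is the local rigidity of a generically rigid graph at a regular point (Asimow and Roth, 1978). Both earlier proofs take it as given. Remark 1 below recalls its short proof.

### 2.2 Edge-driven controllers

A controller consists of matrices $\nu(p)\in\mathbb R^{dn\times|\mathcal E|}$ and $\eta(p)=2R(p)\nu(p)$, defined for $p$ near $p^*$. With $m=F(p)$, its node and edge dynamics are

$$
\dot p=\nu(p)\,e(p),\qquad \dot m=\eta(p)\,e(p). \tag{1}
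$$

The second equation follows from the first by the chain rule. We write $\eta^*=\eta(p^*)$. The gradient controller is the case $\nu=R^\top$.

Theran et al. (2025) write the state as a pair $(p,m)$ in the graph $\mathcal S$ of $F$ over $\mathcal C=F^{-1}(\mathcal Q)$, where $\mathcal Q$ is the set of regular values attained by $F$. Their tangent space $T_{m^*}\mathcal Q$ is our $T$. The set $\mathcal C$ is open,[^1] so $p\mapsto(p,F(p))$ identifies small neighborhoods of $p^*$ with neighborhoods of $(p^*,m^*)$ in $\mathcal S$. A controller defined by rational functions on such a neighborhood is smooth in $p$, and hence Lipschitz near $p^*$.

[^1]: A rigid graph is connected, so $F$ is proper modulo translations. It therefore maps the closed, translation-invariant set where $R$ drops rank to a closed set, whose preimage is the complement of $\mathcal C$. This is needed only to match the two notations.

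## 3. From the Midpoint Identity to Stability

### 3.1 Local exponential stability

**Theorem 1 (Local exponential stability).** *Let Assumption 1 hold, and let $\nu$ be Lipschitz near $p^*$. Suppose that $q_{\eta^*}$ is positive definite on $T$, and fix $c$ with*

$$
0<c<\min\{q_{\eta^*}(v): v\in T,\ \|v\|=1\}.
$$

*Then there are a constant $K>0$ and arbitrarily small open neighborhoods $U$ of $p^*$ with the following property. For each $p^0\in U$, the solution of (1) with $p(0)=p^0$ exists and lies in $U$ for all $t\ge0$, and*

- **(I)** $\|m^*-m(t)\|\le \exp(-ct)\,\|e(p^0)\|$;
- **(II)** $\|q-p(t)\|\le K\exp(-ct)\,\|e(p^0)\|$, *for a configuration $q\in U$ that depends only on $p^0$ and is congruent to $p^*$.*

In particular, the state converges to $(q,m^*)$, and both the edge and the node dynamics are locally exponentially stable. Taking $\nu$ rational gives Theorem 1 of Theran et al. (2025) in full.

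The proof, given in Section 3.2, works verbatim for any inner product on $\mathbb R^{|\mathcal E|}$. It therefore also gives the sufficiency part of Theorem II.7 of Theran et al. (2026), with the inner product chosen as they choose it. Note that $\eta^*=2R(p^*)\nu(p^*)$ maps $T$ into $T$.

**Theorem 2 (The Hurwitz condition).** *Let Assumption 1 hold, and let $\nu$ be Lipschitz near $p^*$. If every eigenvalue of $\eta^*|_T$ has positive real part, then the conclusions of Theorem 1 hold for some $c>0$, with an additional constant factor on the right of (I).*

**Proof.** Let $A$ be the matrix of $\eta^*|_T$ in some basis. Since its eigenvalues have positive real parts, Lyapunov's theorem (Khalil, 2002, Theorem 4.6) gives $H\succ0$ with $HA+A^\top H=I$. For the inner product on $T$ defined by $H$, the quadratic form of $\eta^*|_T$ is positive definite. Extend this inner product to $\mathbb R^{|\mathcal E|}$ and apply Theorem 1 with it. Returning to the Euclidean norm changes the bounds by constant factors. ∎

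### 3.2 Proof of Theorem 1

The theorem will follow from the inequality

$$
q_{\eta(p)}(e(p))\ge c\,\|e(p)\|^2\qquad\text{for all $p$ near $p^*$}. \tag{2}
$$

We first carry out this standard reduction and then prove (2).

#### Convergence from the edge inequality

Let $B$ be a closed ball about $p^*$ of radius $\rho>0$, small enough that $\nu$ is Lipschitz on $B$ and that (2) and (A2) hold there. Choose $K>0$ with $\|\nu\|\le cK$ on $B$. The same $K$ serves for all smaller radii. Set

$$
U=\{p:\ \|p-p^*\|+K\|e(p)\|<\rho\}. \tag{3}
$$

Given $p^0\in U$, let $p(t)$ be the maximal solution of (1) in the interior of $B$. Along it, (2) gives

$$
\tfrac{d}{dt}\|e\|^2=-2q_\eta(e)\le-2c\|e\|^2,
$$

so (I) holds as long as the solution is defined. Hence $\|\dot p(t)\|\le cK\exp(-ct)\|e(p^0)\|$, and for $0\le s\le t$,

$$
\|p(t)-p(s)\|\le K\big(\exp(-cs)-\exp(-ct)\big)\|e(p^0)\|. \tag{4}
$$

Taking $s=0$ and adding $K$ times (I), we find

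$$
\|p(t)-p^*\|+K\|e(p(t))\|\le\|p^0-p^*\|+K\|e(p^0)\|<\rho .
$$

The solution thus stays in a compact subset of $U$, and so it exists for all $t\ge0$. By (4) it converges to some $q\in U$, and letting $t\to\infty$ in (4) gives the bound in (II). By (I) we have $F(q)=m^*$, so $q$ is congruent to $p^*$ by (A2).

#### The edge inequality from the midpoint

Write $\bar p=\frac12(p+p^*)$. Applying $\|a\|^2-\|b\|^2=\langle a+b,a-b\rangle$ on each edge gives the *midpoint identity*

$$
e(p)=2R(\bar p)(p^*-p). \tag{5}
$$

Pick $r$ columns of $R(p^*)$ that form a basis of $T$, and let $P(p)$ consist of the same columns of $R(\bar p)$. The quadratic form

$$
\varphi_p(x)=q_{\eta(p)}\big(P(p)x\big)-c\,\|P(p)x\|^2,\qquad x\in\mathbb R^r,
$$

has coefficients that are continuous in $p$. It is positive definite at $p=p^*$ by the choice of $c$, and hence for all $p$ near $p^*$.

For such $p$, the $r$ columns of $P(p)$ are independent, since $P(p)x=0$ implies $\varphi_p(x)=0$. By (A1) they span $\operatorname{Im}R(\bar p)$. So (5) shows that $e(p)=P(p)x$ for some $x$, and $\varphi_p(x)\ge0$ is exactly (2). This proves Theorem 1. ∎

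**Remark 1.** The classical averaging argument derives (A2) from (5) as well. Let $R_n$ be the rigidity matrix of the complete graph on $\mathcal V$. In its rank form (Asimow and Roth, 1978), generic $d$-rigidity says that $R$ and $R_n$ have the same maximal rank, here $r$.

Suppose that $F(q)=m^*$ and $\operatorname{rk}R(\bar q)=r$. The rank condition holds for all $q$ near $p^*$. The inclusion $\operatorname{Ker}R_n(\bar q)\subseteq\operatorname{Ker}R(\bar q)$ is then an equality, by dimension. By (5), $p^*-q$ lies in this kernel. Now (5) for the complete graph shows that $q$ and $p^*$ have the same pairwise distances.

## 4. Directed Control Laws

Because (5) is exact, the proof applies on any ball where $\nu$ is Lipschitz and $\varphi_p$ is positive definite. We spell this out for directed sensing. Orient the edges of $\mathcal G$, and let each agent respond only to its outgoing edges:

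$$
\dot p_i=\sum_{i\to j}\big(m^*_{ij}-\|p_i-p_j\|^2\big)(p_i-p_j). \tag{6}
$$

This is (1) with $\nu(p)=\overrightarrow R(p)^\top$, where $\overrightarrow R(p)$ keeps, in each row of $R(p)$, only the entries belonging to the tail of the edge. With $\eta(p)=2R(p)\overrightarrow R(p)^\top$ and $P(p)$ as above, the symmetric matrix of $\varphi_p$ is

$$
M_c(p)=P(p)^\top\Big(\tfrac12\big(\eta(p)+\eta(p)^\top\big)-cI\Big)P(p).
$$

Its entries are polynomials in $p$ of degree at most four.

**Theorem 3 (A region of convergence for (6)).** *Let Assumption 1 hold, and let $c,K,\rho>0$. Suppose that $M_c(p)\succ0$ and $\|\overrightarrow R(p)\|\le cK$ whenever $\|p-p^*\|\le\rho$. Then every solution of (6) that starts in the set $U$ defined by (3) stays in $U$ for all $t\ge0$ and satisfies (I) and (II).*

**Proof.** Let $B$ be the given ball. Since $\varphi_p$ is positive definite for every $p\in B$, the second half of Section 3.2 gives both (2) and $\operatorname{rk}R(\bar p)=r$ throughout $B$. By Remark 1, (A2) holds throughout $B$ too. The map $\nu$ is linear in $p$, hence Lipschitz, so the first half of Section 3.2 applies to this ball. ∎

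The numerical test in Theorem 3 of Theran et al. (2025) is the condition $M_0(p^*)\succ0$. When it holds, suitable $c$, $K$ and $\rho$ exist by continuity.

## 5. Further directions

The positivity hypothesis of Theorem 3 is a polynomial matrix inequality on a ball, and it would be useful to know how large a region of convergence it certifies in practice. The midpoint identity relies on $F$ being quadratic. We do not know whether bearing or angle measurements admit an equally direct argument.
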